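# A counterexample and sharp thresholds for renewal theory with stationary and slowly changing perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-arithmetic random walk with finite positive mean is perturbed by a stationary function of the past observations and by a slowly changing sequence. Two such perturbations, each harmless alone, can together destroy the Renewal Theorem, the limit law of the excess, and the expansion of the mean passage time. This happens with a two-valued stationary term and a monotone slowly changing term that stays below any prescribed non-negative sequence tending to infinity. Exact thresholds are also found. Let $h_n=o(n)$ be non-decreasing, doubling and unbounded, and let $d_n>0$ be non-increasing. The excess converges in law for all slowly changing terms of size $O_p(h_n)$ and all integrable stationary terms with $L^1$ memory $O(d_n)$ if and only if $h_nd_n\to0$. With no restriction on size, the condition is $d_n=O(1/n)$.

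*AMS subject classification:* 60K05.

*Keywords and phrases:* excess over the boundary, first passage times, long memory, non-linear renewal theory.

## 1. Introduction

Let $S_n$ be a non-arithmetic random walk with drift $0<\mu<\infty$, built from i.i.d. observations $W_k$. Lai and Siegmund [7, 8] showed that the principal conclusions of renewal theory survive the addition of a slowly changing sequence $\zeta_n$; see also Woodroofe [11]. Their theorem on the excess over the boundary allows $\zeta_n$ to be stochastically unbounded after any centering. Nagai and Zhang [10] obtained the expansion of the mean passage time for such sequences too.

Motivated by trials with staggered entry, Kim and Woodroofe [5, 6] introduced a stationary term $\xi_n=\xi(W_n,W_{n-1},\ldots)$. In [6] they studied

$$
Z_n=S_n+\xi_n+\zeta_n,\qquad t_a=\inf\{n\ge1:Z_n>a\},\qquad R_a=Z_{t_a}-a. \tag{1}
$$

They proved a renewal theorem, a limit theorem for $R_a$, and an expansion for $E(t_a)$. Their $\xi$ is subject only to moment conditions. Their $\zeta_n$, however, is a normalized quadratic form in a centered random walk plus a negligible remainder, and so is tight. General slowly changing terms have been treated for Markov random walks by Melfi [9] and Fuh [4], but under additional ergodicity conditions on the driving chain. This leaves the question of how far the results of [6] extend towards the full class of slowly changing sequences.

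The answer is that tightness cannot be replaced by any growth bound, however slow. For every walk and every $c>0$, Theorem 2 constructs $\xi_n\in\{0,c\}$ and a non-decreasing $\zeta_n$ for which $\sum_nP[a<Z_n\le a+c]$ oscillates between $0$ and $2c/\mu$, the excess has no limit law, and the usual expansion of $E(t_a)$ fails. One may require, for instance, that

$$
0\le\zeta_n\le\log\log\log n,\qquad 0\le\zeta_n-\zeta_{n-1}\le\frac1{n\log n}
$$

for all large $n$, on every sample path. We know of no earlier example of this kind.

The mechanism is as follows. A stationary sequence has no knowledge of the time origin, so it cannot tell where $S_n$ is. It can, however, locate a landmark $\nu$ in the distant past and compute $S_n-S_\nu$. If $\zeta_n$ moves slowly to a value that cancels $S_\nu$ modulo a large number $K$, then the stationary sequence knows $S_n+\zeta_n$ modulo $K$. It can then act at the moment of crossing while being active only a fraction $O(1/K)$ of the time.

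This suggests a balance between the size of $\zeta_n$ and the memory

$$
\delta(m)=E\big|\xi_0-E(\xi_0\mid W_{-m+1},\ldots,W_0)\big|. \tag{2}
$$

Theorem 1 is a positive result which matches the construction, and Theorem 3 combines the two into the thresholds stated in the abstract. Theorem 1 also shows that, for the excess, no condition on memory is needed when the slowly changing term is tight or is a symmetric function of the observations. The quadratic forms of [6] have both properties.

Section 2 contains the definitions and lemmas, Section 3 the three theorems, and Section 4 some special cases. One standard argument is deferred to the Appendix.

## 2. Preliminaries

Let $W_k$, $k\in\mathbb Z$, be the coordinates on $\Omega=\mathcal W^{\mathbb Z}$, where $\mathcal W$ is Polish. They are i.i.d. under $P$, and $\theta$ is the shift, $W_k\circ\theta=W_{k+1}$. Throughout, $X_k=\varphi(W_k)$ is non-arithmetic with mean $0<\mu<\infty$. Put $S_0=0$ and $S_n-S_{n-1}=X_n$ for all $n\in\mathbb Z$.

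A stationary term is a sequence $\xi_n=\xi\circ\theta^n$, where $\xi$ is an integrable function of $W_0,W_{-1},\ldots$. It has *finite memory* if it depends on finitely many of these. In all cases $\delta(m)\to0$, by martingale convergence. Subscripts on $G$, $V$, $\xi'$ and $\xi''$ below also denote shifts.

The variable $\zeta_n$ is always a function of $W_1,\ldots,W_n$, and $\zeta_0=0$. For $1/2<\alpha\le1$, call $\zeta_n$ *$\alpha$-slowly changing* if

$$
\max_{k\le n}|\zeta_k|=o_p(n^\alpha) \tag{3}
$$

and, for every $\epsilon>0$,

$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\Big[\max_{0\le j\le\eta n^\alpha}|\zeta_{n+j}-\zeta_n|>\epsilon\Big]=0. \tag{4}
$$

*Slowly changing* means $1$-slowly changing, as in [11]. *Condition* $C_\alpha$ is that (3) and (4) hold and $E|X_1|^{1/\alpha}+E|\xi|^{1/\alpha}<\infty$. Write

$$
Z_n^o=S_n+\zeta_n,\qquad \tau_a=\inf\{n\ge1:Z^o_n>a\},\qquad \sigma_a=\inf\{n\ge1:S_n>a\},
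$$

and let $U(I)=\sum_{n\ge1}P[Z_n\in I]$ and $U^o(I)=\sum_{n\ge1}P[Z_n^o\in I]$.

The positive result requires constants $h_n\ge1$ with two properties:

$$
\frac{\zeta_n\circ\theta^{j_n}-\zeta_n}{h_n}\ \text{ is tight for all integer sequences } 0\le j_n=o(n^\alpha), \tag{5}
$$

$$
h_n\,\delta(\lfloor\eta n^\alpha\rfloor)\to0\quad\text{for every }\eta>0. \tag{6}
$$

Since $\zeta_n\circ\theta^j$ has the law of $\zeta_n$, (5) holds whenever $\zeta_n-b_n=O_p(h_n)$ for some constants $b_n$.

Suppose that $C_\alpha$ holds. By the Marcinkiewicz–Zygmund strong law, the Borel–Cantelli lemma and (3), there are integers $\ell_n\to\infty$ with $\ell_n=o(n^\alpha)$ and

$$
\max_{1\le k\le2n}\big(|S_k-k\mu|+|\xi_k|+|\zeta_k|\big)=o_p(\ell_n).
$$

Let $n_a=\lfloor a/\mu\rfloor$ and $J_a=\{n:|n-n_a|\le2\ell_{n_a}\}$. With probability tending to one, both $t_a$ and $\tau_a$ are within $\ell_{n_a}$ of $n_a$. For $0<\eta<1/4$ put

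$$
k_a=\lfloor\eta n_a^\alpha\rfloor,\qquad m_a=n_a-2k_a,\qquad O_a=\max_{m_a\le i,j\le n_a+k_a}|\zeta_i-\zeta_j|.
$$

Then $J_a\subset[n_a-k_a,n_a+k_a]$ for large $a$, and (4) gives

$$
\lim_{\eta\downarrow0}\limsup_{a\to\infty}P[O_a>\epsilon]=0\qquad(\epsilon>0). \tag{7}
$$

To describe the limits, let $\Lambda(dw,dr)=\mu^{-1}P(dw)\,dr$ on $\Omega\times\mathbb R$. This measure is preserved by the invertible map $\Theta(w,r)=(\theta w,r+X_1)$. Put

$$
\kappa^\xi=\min\{j\in\mathbb Z:r+S_j+\xi_j>0\},\qquad D^\xi=\inf_{j\le-1}(\xi_0-S_j-\xi_j).
$$

The index $\kappa^\xi$ is finite a.e., because $(S_j+\xi_j)/j\to\mu$ as $|j|\to\infty$. Also, $\kappa^\xi\circ\Theta=\kappa^\xi-1$ and $\{\kappa^\xi=0\}=\{0<r+\xi_0\le D^\xi\}$.

Let $\Pi$ be the restriction of $\Lambda$ to $\{\kappa^0=0\}$. The running maximum $\sup_{i\le n}S_i$ has increments $(D^0)^+\circ\theta^n$ and grows like $n\mu$. So $E(D^0)^+=\mu$ by the ergodic theorem, and $\Pi$ is a probability measure. Splitting according to the value of $\kappa^0$ gives

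$$
\int\sum_{j\in\mathbb Z}f\circ\Theta^j\,d\Pi=\int f\,d\Lambda \tag{8}
$$

for non-negative or $\Lambda$-integrable $f$. In particular, the law $F_\xi$ of $(r+S_\kappa+\xi_\kappa,\xi_\kappa)$ under $\Pi$, where $\kappa=\kappa^\xi$, is given by

$$
\int f\,dF_\xi=\frac1\mu E\int_0^{(D^\xi)^+}f(u,\xi_0)\,du .
$$

This is the limit law found in [6, Theorem 3].

The first lemma combines familiar arguments from [6] and [7]. It is proved in the Appendix.

**Lemma 1.** *Assume $C_\alpha$. If the random vector $\Psi$ depends on finitely many coordinates, then $(\Psi\circ\theta^{\tau_a},Z^o_{\tau_a}-a)$ converges in distribution to $(\Psi,r)$ under $\Pi$.*

The next lemma takes the place of Lemma 2 of [6]. It allows a random level, provided that the level is stable under shifts. The proof averages over the time origin, in the manner of Calderón's transference [1].

**Lemma 2.** *There is a non-decreasing function $\omega\ge0$, depending only on the law of $X_1$ and satisfying $\omega(0+)=0$, with the following property. For every finite interval $J\subset\mathbb Z$, every $H\ge0$, and all random variables $\Gamma$ and $G\ge0$ with $EG<\infty$,*

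$$
P\big[1+|S_n-\Gamma|\le G_n\text{ for some }n\in J\big]\le\max_{0\le j<|J|}P\big[|\Gamma\circ\theta^j-\Gamma|>H\big]+\omega\big((1+H)EG\big).
$$

*Proof.* Let $\Omega_C$ be the event that $\#\{i\in\mathbb Z:|S_i|\le2x\}\le Cx$ for all $x\ge1$. By the strong law, $P(\Omega_C)\to1$ as $C\to\infty$. If $I$ is an interval of length $2x\ge2$, then at most $Cx$ indices $j$ satisfy both $S_j(w)\in I$ and $\theta^jw\in\Omega_C$. To see this, apply the definition of $\Omega_C$ at any one such index.

Let $A$ be the event in the lemma, and let

$$
A_j=\theta^{-j}(A\cap\Omega_C)\cap\{|\Gamma\circ\theta^j-\Gamma|\le H\},\qquad0\le j<|J|.
$$

On $A_j$ there is an $n\in J+j$ for which $G_n\ge1$ and

$$
|S_j-(S_n-\Gamma)|\le G_n+H\le(1+H)G_n.
$$

A given $n$ can therefore serve for at most $C(1+H)G_n$ values of $j$. Fewer than $2|J|$ values of $n$ are possible, so

$$
\sum_jP(A_j)\le2|J|\,C(1+H)EG.
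$$

On the other hand, $P(A_j)\ge P(A)-P(\Omega_C^c)-P[|\Gamma\circ\theta^j-\Gamma|>H]$. The lemma follows with $\omega(u)=\inf_{C>0}\{P(\Omega_C^c)+2Cu\}$. □

**Lemma 3.** *Assume $C_\alpha$, (5) and (6). If $\xi'$ is a stationary term with finite memory and $A>0$, then*

$$
\limsup_{a\to\infty}P\big[1+|Z_n^o-a|\le A|\xi_n-\xi'_n|\text{ for some }n\in J_a\big]\le\omega\big(5A\,E|\xi-\xi'|\big).
$$

*Proof.* We may suppose that $E|\xi-\xi'|>0$. Fix $\eta$, and let $\xi''=E(\xi\mid W_{-k_a+1},\ldots,W_0)$. If $O_a\le1$ and $n\in J_a$, then replacing $\zeta_n$ by $\zeta_{n_a}$ or by $\zeta_{m_a}$ at most doubles $1+|Z_n^o-a|$. So, on $\{O_a\le1\}$, the event in the lemma implies that some $n\in J_a$ satisfies one of

$$
1+|S_n+\zeta_{n_a}-a|\le4A|\xi_n-\xi_n''|, \tag{9}
$$

$$
1+|S_n+\zeta_{m_a}-a|\le4A|\xi_n''-\xi_n'|. \tag{10}
$$

For (9), use Lemma 2 with $\Gamma=a-\zeta_{n_a}$ and $H=Lh_{n_a}$, where $L>0$. The probability is at most

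$$
\max_{0\le j<|J_a|}P\big[|\zeta_{n_a}\circ\theta^j-\zeta_{n_a}|>Lh_{n_a}\big]+\omega\big(4A(1+Lh_{n_a})\delta(k_a)\big).
$$

The second term tends to zero by (6). The first tends to zero as $a\to\infty$ and then $L\to\infty$, since otherwise a diagonal choice of $j_n\le4\ell_n$ would contradict (5).

For large $a$ and $n\in J_a$, the variables $\xi_n'$, $\xi_n''$ and $S_n-S_{m_a}$ depend only on the $W_i$ with $i>m_a$. Condition on $Z^o_{m_a}$, shift by $m_a$, and use Lemma 2 with a constant level and $H=0$. The probability that (10) holds for some $n\in J_a$ is then at most $\omega(4A\,E|\xi''-\xi'|)$. For large $a$ this is at most $\omega(5A\,E|\xi-\xi'|)$. Finally, let $\eta\downarrow0$ and use (7). □

The remaining lemmas prepare the counterexamples. The variables $\mathbf 1\{X_i>\mu\}-P[X_1>\mu]$ are bounded, centered and non-degenerate. Let $T_i$, $i\in\mathbb Z$, be the walk with these increments and $T_0=0$. Let $\nu_N(j)$ be the first point of $[j,j+N]$ at which $T_i$ attains its maximum over that interval.

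The landmark is $\nu_N=\nu_N(0)$, a function of $W_1,\ldots,W_N$. By Donsker's theorem, $\nu_N/N$ converges to the arcsine law. Consequently,

$$
P\big[\nu_N(j)=\nu_N\text{ for all }|j|\le L\big]\to1\qquad\text{if }L=o(N). \tag{11}
$$

Indeed, the first maximum over $[-L,N+L]$ lies in $[L,N-L]$ with probability tending to one, and it is then the first maximum over each of the intervals concerned.

**Lemma 4.** *Fix $c>0$. Let a number $K$ and integers $N,M$ vary along a sequence with $2c<K\to\infty$, $K/N\to0$ and $M\ge2N$, and put $a=2\mu M$. There are constants $u$ and functions $V$ of $W_{-3M+1},\ldots,W_0$ such that*

$$
P[-c<V\le c]\le2c/K \tag{12}
$$

*and the following holds with probability tending to one. For all $3M/2\le n\le5M/2$ and all $z\in[0,2K]$ with $z\equiv u-S_{\nu_N}\pmod K$,*

$$
|S_n+z-a|\le c\quad\Longrightarrow\quad V_n=S_n+z-a. \tag{13}
$$

*Proof.* For $n\in\mathbb Z$, let $e(n)$ be the largest $j\in[n-3M,n-M]$ with $S_n-S_j>a$, or $n-3M$ if there is none. This is an estimate of the time origin. Define $V_n\in(-K/2,K/2]$ by

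$$
V_n\equiv u+S_n-S_{\nu_N(e(n))}-a\pmod K.
$$

The definition commutes with the shift and involves only $W_{n-3M+1},\ldots,W_n$. The average of $P[-c<V_0\le c]$ over $u\in[0,K)$ is $2c/K$, so some $u$ satisfies (12).

Let $L=\lceil4K/\mu\rceil$. By the strong law and (11), with probability tending to one,

$$
S_{-L}<-3K,\qquad\inf_{j\ge L}S_j>3K,\qquad\nu_N(j)=\nu_N\ \text{ for }|j|\le L.
$$

Suppose that these hold, and that $n$ and $z$ satisfy the hypothesis of (13). Then $|S_n-a|\le3K$. Hence $S_n-S_{-L}>a$, while $S_n-S_j<a$ for $j\ge L$. Eventually $L\le M/2$, so that $[-L,L]\subset[n-3M,n-M]$. It follows that $|e(n)|\le L$ and $\nu_N(e(n))=\nu_N$. Thus $V_n\equiv S_n+z-a\pmod K$, and equality holds because $c<K/2$. □

Now consider numbers $K_k$ and integers $N_k,M_k$ for which

$$
\begin{gathered}
K_1>2c,\qquad K_{k+1}\ge2K_k,\qquad M_k\ge2N_k,\qquad N_{k+1}>3M_k,\\
K_k/N_k\to0,\qquad M_k/K_{k+1}\to0.
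\end{gathered} \tag{14}
$$

Let $a_k$, $u_k$ and $V^k$ be given by Lemma 4. Put $z_0=0$, and let $z_k$ be the point of $[z_{k-1},z_{k-1}+K_k)$ that is congruent to $u_k-S_{\nu_{N_k}}$ modulo $K_k$. Then $z_k$ is a function of $W_1,\ldots,W_{N_k}$, and $0\le z_k\le2K_k$.

**Lemma 5.** *Under (14), there is a stationary term $\xi$ with values in $\{0,c\}$ such that*

$$
\delta(m)\le8c^2/K_k\qquad\text{for }k\ge2,\ m\ge3M_{k-1}, \tag{15}
$$

*and with the following property. Suppose that $\zeta_n$ is non-decreasing and that $\zeta_n=z_k$ for $M_k\le n\le3M_k$ and every $k$. Then, with probability tending to one as $k\to\infty$, every $n\ge1$ with $-c<Z_n^o-a_k\le c$ satisfies*

$$
\xi_n=\begin{cases}c\,\mathbf 1\{Z_n^o>a_k\}&\text{if $k$ is odd},\\ c\,\mathbf 1\{Z_n^o\le a_k\}&\text{if $k$ is even}.\end{cases} \tag{16}
$$

*Proof.* As is common in counterexamples of ergodic theory (compare [2]), a function is altered successively on sets of small probability. Let $\xi^0=0$, and let $\xi^k=\xi^{k-1}$ off the event $\{-c<V^k\le c\}$. On that event, let $\xi^k=c\mathbf 1\{V^k>0\}$ for odd $k$ and $\xi^k=c\mathbf 1\{V^k\le0\}$ for even $k$. Put $\xi=\limsup_k\xi^k$. By (12),

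$$
P[\xi\ne\xi^k]\le\sum_{i>k}2c/K_i\le4c/K_{k+1}. \tag{17}
$$

For $m\ge3M_{k-1}$, the variable $\xi^{k-1}$ is a function of $W_{-m+1},\ldots,W_0$. So $\delta(m)\le2E|\xi-\xi^{k-1}|$, and (15) follows.

By (14) and (17), with probability tending to one $\xi_n=\xi_n^k$ for all $1\le n\le3M_k$. Next, $Z_n^o\ge S_n$ for all $n\ge1$, and $Z_n^o\le S_n+2K_k$ for $n\le3M_k$. By the strong law, with probability tending to one every $n\ge1$ with $|Z_n^o-a_k|\le c$ lies in $[3M_k/2,5M_k/2]$. For these $n$, Lemma 4 with $z=z_k$ gives $V_n^k=Z_n^o-a_k$. This proves (16). □

## 3. Main results

The positive theorem comes first, since it is also used to analyze the counterexample.

**Theorem 1.** *Assume $C_\alpha$, (5) and (6). Then $(R_a,\xi_{t_a})\Rightarrow F_\xi$ as $a\to\infty$. If $\xi$ is also bounded, then:*

(a) *If $U^o(a,a+b]\to b/\mu$ for every $b>0$, then $U(a,a+b]\to b/\mu$ for every $b>0$.*

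(b) *If the variables $\tau_{a+1}-\tau_a$, $a\ge0$, are uniformly integrable, then*

$$
E(t_a-\tau_a)\to\frac1\mu E\Big[\sup_{j\le0}S_j-\sup_{j\le0}(S_j+\xi_j)\Big].
$$

*Proof.* The first step is to show that, for each $p\ge1$,

$$
\big(Z^o_{\tau_a+j}-a,\ \xi_{\tau_a+j}\big)_{|j|\le p}\Rightarrow\big(r+S_j,\ \xi_j\big)_{|j|\le p}\quad\text{under }\Pi. \tag{18}
$$

By (7), $\zeta_{\tau_a+j}-\zeta_{\tau_a}\to0$ in probability. So Lemma 1 gives (18) with $\xi$ replaced by any bounded $\xi'$ with finite memory. Such $\xi'$ approximate $\xi$ in $L^1$. Lemma 3 with $A=(1+L)/\epsilon$ gives

$$
\limsup_{a\to\infty}P\big[|\xi_{\tau_a+j}-\xi'_{\tau_a+j}|>\epsilon\big]\le\Pi\big[|r+S_j|\ge L\big]+\omega\big(5A\,E|\xi-\xi'|\big).
$$

The right side tends to zero as $E|\xi-\xi'|\to0$ and then $L\to\infty$. Also, $\xi'_j\to\xi_j$ in $\Pi$-probability, because the first marginal of $\Pi$ is absolutely continuous with respect to $P$. This proves (18).

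The second step is to show that

$$
\lim_{p\to\infty}\limsup_{a\to\infty}P[t_a<\tau_a-p]=0. \tag{19}
$$

Take $\xi'$ as above with $|\xi'|\le B$, and let $a'=a-2B-1$. If $t_a=n<\tau_{a'}$, then $x=a-Z_n^o\ge2B+1$ and $\xi_n>x$. Hence $2|\xi_n-\xi_n'|\ge2(x-B)\ge1+x$. Lemma 3, together with (18) at the level $a'$, now shows that the upper limit in (19) is at most

$$
\omega\big(10E|\xi-\xi'|\big)+\Pi[r+S_p\le2B+1].
$$

Letting $p\to\infty$ and then $E|\xi-\xi'|\to0$ proves (19).

Suppose that $t_a\ge\tau_a-p$ and that $Z_{\tau_a+j}>a$ for some $|j|\le p$. Then $t_a-\tau_a$ is the first such $j$. The variables $r+S_j+\xi_j$ have no atoms under $\Pi$, and $\kappa=\kappa^\xi$ is finite. So (18), (19) and the continuous mapping theorem give

$$
(t_a-\tau_a,\ R_a,\ \xi_{t_a})\Rightarrow(\kappa,\ r+S_\kappa+\xi_\kappa,\ \xi_\kappa). \tag{20}
$$

This contains the first assertion.

Now let $|\xi|\le c$. For (a), put

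$$
B_1=\{(x,y):0<x+y\le b\},\qquad B_2=\{(x,y):-c<x\le b+c\}\setminus B_1.
$$

By (18) and (8),

$$
\liminf_{a\to\infty}\sum_{n\ge1}P[(Z_n^o-a,\xi_n)\in B_i]\ge\sum_{j\in\mathbb Z}\Pi[(r+S_j,\xi_j)\in B_i]=\Lambda[(r,\xi_0)\in B_i].
$$

The right side is $b/\mu$ for $i=1$ and $2c/\mu$ for $i=2$. The two sums on the left add to $U^o(a-c,a+b+c]$, which tends to $(b+2c)/\mu$. So both converge, and (a) follows.

For (b), the bound $|t_a-\tau_a|\le\tau_{a+c}-\tau_{a-c}$ and (20) give $E(t_a-\tau_a)\to\int\kappa^\xi\,d\Pi$. Write $\kappa^\xi-\kappa^0=\sum_jf\circ\Theta^j$, where

$$
f=\mathbf 1\{\kappa^\xi>0\}-\mathbf 1\{\kappa^0>0\}=\mathbf 1\Big\{r\le-\sup_{j\le0}(S_j+\xi_j)\Big\}-\mathbf 1\Big\{r\le-\sup_{j\le0}S_j\Big\},
$$

and apply (8). □

If $\xi$ is constant, then (5) and (6) hold with $h_n=n$, so the theorem and its proof apply to every slowly changing sequence. This gives the facts about $Z_n^o$ that are needed below.

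**Corollary 1.** *Let $\zeta_n$ be slowly changing and non-decreasing, and let $b>0$. Then $\tau_{a+b}-\tau_a$ and $\#\{n\ge1:a<Z_n^o\le a+b\}$ are uniformly integrable in $a$, and both means tend to $b/\mu$.*

*Proof.* After any finite stopping time, the increments of $Z^o$ dominate those of $S$, and the latter are independent of the past. So $\tau_{a+b}-\tau_a$ is stochastically smaller than the integrable variable $\sigma_b$. Its mean tends to $b/\mu$ by Theorem 1(b) with $\xi\equiv-b$.

Since $\inf_{j\ge1}S_j$ has the law of $D^0$, there is a $\beta>0$ with $q=P[\inf_{j\ge1}S_j>\beta]>0$. Each visit of $Z^o$ to an interval of length $\beta$ is the last one with conditional probability at least $q$. The counts are therefore uniformly integrable. There is no visit to $(a,a+b]$ before $\tau_a$, and the probability of a visit after $\tau_a+p$ is at most $P[\inf_{j>p}S_j\le b]$. By (18), the count converges in distribution to $\#\{j:0<r+S_j\le b\}$. This has mean $b/\mu$, by (8). □

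**Theorem 2.** *Let $X_1$ be non-arithmetic with mean $0<\mu<\infty$. Let $c>0$, let $0\le h_n\to\infty$, and let $\epsilon_n\ge0$ satisfy $\sum\epsilon_n=\infty$. There are a stationary term $\xi_n\in\{0,c\}$ and a sequence $\zeta_n$, $\alpha$-slowly changing for every $\alpha\in(1/2,1]$, such that*

$$
0\le\zeta_n-\zeta_{n-1}\le\epsilon_n,\qquad\zeta_n\le h_n\qquad(n\ge1)
$$

*and, as $a\to\infty$,*

$$
\liminf U(a,a+c]=0,\qquad\limsup U(a,a+c]=2c/\mu, \tag{21}
$$

$$
\liminf P[R_a\le c]=0,\qquad\limsup P[R_a\le c/2]>0, \tag{22}
$$

$$
\liminf E(\tau_a-t_a)=0,\qquad\limsup E(\tau_a-t_a)=c/\mu,\qquad\liminf E(t_{a+c}-t_a)=0. \tag{23}
$$

*For each of the processes $S_n+\xi_n$ and $S_n+\zeta_n$, on the other hand, the excess has a limit law, and both the renewal measure of $(a,a+b]$ and the mean time between the passages over $a$ and $a+b$ tend to $b/\mu$.*

By (22), $R_a$ has no limit law. By (23), there is no expansion $\mu E(t_a)=a+g(a)+o(1)$ in which $g(a+c)-g(a)\to0$. The proof shows that the oscillations of $U$ and of $E(\tau_a-t_a)$ are the largest that $0\le\xi_n\le c$ permits.

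*Proof.* Scaling the $\epsilon_n$ down on dyadic blocks, we may suppose that $\sum_{n<j\le2n}\epsilon_j\to0$ while the series still diverges. Choose $K_k$, $N_k$ and $M_k$ recursively, in that order, so large that (14) holds and

$$
\inf_{n\ge N_k}h_n\ge2K_k,\qquad\sum_{N_k<j\le M_k}\epsilon_j\ge K_k.
$$

Let $\zeta_n=0$ for $n<N_1$, and let

$$
\zeta_n=\min\Big\{z_k,\ z_{k-1}+\sum_{N_k<j\le n}\epsilon_j\Big\},\qquad N_k\le n<N_{k+1}.
$$

Then $\zeta_n$ is a function of $W_1,\ldots,W_n$ and satisfies the required bounds. Uniformly on $\Omega$, we have $\zeta_{2n}-\zeta_n\to0$ and $\zeta_n=O(\log n)$, which gives (3) and (4). Also, $\zeta_n=z_k$ for $M_k\le n\le3M_k$. Take $\xi$ from Lemma 5.

The rest of the proof uses only that $\zeta_n$ is slowly changing and satisfies the hypotheses of Lemma 5. The assertions about $S_n+\zeta_n$ follow from Lemma 1 and Corollary 1. Those about $S_n+\xi_n$ follow from Theorem 1 and Corollary 1, applied with the zero sequence in place of $\zeta_n$.

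Because $0\le\xi_n\le c$,

$$
\begin{gathered}
\#\{n:a<Z_n\le a+c\}\le\#\{n:a-c<Z_n^o\le a+c\},\\
\tau_{a-c}\le t_a\le\tau_a .
\end{gathered} \tag{24}
$$

By Corollary 1, the variables whose means appear in (21) and (23) are uniformly integrable, and the two upper limits there are at most $2c/\mu$ and $c/\mu$. So it suffices to examine $a=a_k$ on the event (16).

If $k$ is odd, then $Z_n^o\le a$ implies $Z_n\le a$, and $Z_n^o>a$ implies $Z_n>a+c$. Thus $Z_n$ never visits $(a,a+c]$. Moreover, $t_a=t_{a+c}=\tau_a$ and $R_a>c$. This gives all the lower limits.

If $k$ is even, then $Z_n\in(a,a+c]$ exactly when $Z_n^o\in(a-c,a+c]$, and $Z_n>a$ exactly when $Z_n^o>a-c$. So the first relation in (24) is an equality, and $t_a=\tau_{a-c}$. Corollary 1 gives the upper limits in (21) and (23). Finally, $R_a=Z^o_{\tau_{a-c}}-(a-c)$ whenever the latter is at most $c$. By Lemma 1, the upper limit in (22) is at least $\Pi[r\le c/2]$, which is positive. □

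In the last theorem $\alpha=1$, and the law of the $W_k$ and the function $\varphi$ are fixed but arbitrary, subject to the assumptions on $X_1$ in Section 2. A *pair* consists of an integrable stationary term and a slowly changing sequence. Call a class of pairs *regular* if $R_a$ converges in distribution for every pair in it.

**Theorem 3.** *Let $\epsilon_n\ge0$, and let $d_n$ be positive and non-increasing. Let $h_n\ge1$ be non-decreasing, with $h_n\to\infty$, $h_n=o(n)$ and $h_{2n}=O(h_n)$.*

(i) *The class with $|\zeta_n-\zeta_{n-1}|\le\epsilon_n$ for all $n$ is regular if and only if $\sum\epsilon_n<\infty$.*

(ii) *The class with $\zeta_n=O_p(h_n)$ and $\delta(n)=O(d_n)$ is regular if and only if $h_nd_n\to0$.*

(iii) *The class with $\delta(n)=O(d_n)$ is regular if and only if $d_n=O(1/n)$.*

*In the regular cases, $(R_a,\xi_{t_a})\Rightarrow F_\xi$. In the other cases, for every $c>0$, the class contains a pair with $\xi_n\in\{0,c\}$ and $\zeta_n$ non-decreasing for which (21)–(23) hold.*

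*Proof.* For sufficiency, we verify (5) and (6). In (i), $\zeta_n$ is bounded, and both conditions hold with the constant $1$ in place of $h_n$. In (ii), (5) is immediate. The doubling condition gives $h_n\delta(m)=O(h_md_m)$ for $m=\lfloor\eta n\rfloor$, and hence (6). In (iii), (3) implies that $\zeta_n=O_p(h'_n)$ for some $1\le h'_n=o(n)$, and then $h'_n\delta(\lfloor\eta n\rfloor)=O(h_n'/n)\to0$.

Necessity in (i) is Theorem 2. For the other two parts, choose integers $m_k\to\infty$ and numbers $K_k$ as follows, with $N_k=\lfloor m_k/6\rfloor$ and $M_k=2N_k$.

- If the condition in (ii) fails, take $\inf_kh_{m_k}d_{m_k}>0$ and $K_k=h_{N_k}/2$.
- If the condition in (iii) fails, take $m_kd_{m_k}\to\infty$ and $K_k=\max(1/d_{m_k},\sqrt{m_k})$.

In both cases,

$$
K_k\to\infty,\qquad K_k/N_k\to0,\qquad1/K_k=O(d_{m_k}),
$$

where the doubling condition is used for the last relation in (ii). After passing to a subsequence, (14) holds. Take $\xi$ from Lemma 5. If $m_{k-1}\le m<m_k$, then $m\ge3M_{k-1}$, and (15) gives $\delta(m)=O(d_{m_k})=O(d_m)$.

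This time $\zeta_n$ reaches $z_k$ in a single jump at a random time:

$$
\zeta_n=\sum_{k\ge1}(z_k-z_{k-1})\,\mathbf 1\{n\ge N_k+\nu_{N_k}\}.
$$

The $k$th term vanishes for $n<N_k$ and is a function of $W_1,\ldots,W_{N_k}$. So $\zeta_n$ is a function of $W_1,\ldots,W_n$, and it satisfies the hypotheses of Lemma 5. For $N_k\le n<N_{k+1}$ we have $0\le\zeta_n\le2K_k$. This gives (3), and in case (ii) it gives $\zeta_n\le h_n$.

It remains to check (4). If $\eta<1$, the interval $(n,(1+\eta)n]$ meets at most one of the intervals $[N_k,2N_k]$. If it meets the $k$th, then $n\le2N_k$, and the probability that it contains a jump is at most

$$
\sup_xP\big[x\le\nu_{N_k}/N_k\le x+2\eta\big].
$$

Since the arcsine law is continuous, this tends to zero as $k\to\infty$ and then $\eta\downarrow0$. Thus $\zeta_n$ is slowly changing, and (21)–(23) follow as in the proof of Theorem 2. □

**Remark.** The thresholds concern classes of pairs. They do not characterize the individual pairs for which $R_a$ converges, as Example 2 shows. For $\alpha<1$, no claim is made that (6) is best possible.

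## 4. Examples

**Example 1** (Tight terms). If $C_\alpha$ holds and $\zeta_n-b_n$ is tight for some constants $b_n$, then Theorem 1 applies with $h_n=1$, whatever the memory of $\xi$. The Standing Assumptions of [6] give this situation with $\alpha=2/3$. There, bounded second moments give (3), Kolmogorov's inequality gives (4) for the quadratic form, and condition (6) of that paper gives (4) for the remainder. For a pure quadratic form in a centered walk with finite variance, one may take $\alpha=1$. The limit law of $(R_a,\xi_{t_a})$ then needs only first moments of $X_1$ and $\xi$. □

**Example 2** (Symmetric statistics). Suppose that $C_\alpha$ holds and that $\zeta_n$ is a symmetric function of $W_1,\ldots,W_n$. Then $\zeta_{n+j}-\zeta_n\circ\theta^j$ has the same law as $\zeta_{n+j}-\zeta_n$. By (4), both tend to zero in probability when $j=o(n^\alpha)$. So (5) and (6) hold with $h_n=1$, and $(R_a,\xi_{t_a})\Rightarrow F_\xi$ with no further restriction on size or memory. The counterexamples must therefore use the order of the observations, as the landmark does. □

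**Example 3** (Powers and moving averages). For $0<\gamma<1$ and $\beta>0$, the class with $\zeta_n=O_p(n^\gamma)$ and $\delta(n)=O(n^{-\beta})$ is regular exactly when $\beta>\gamma$. For a moving average $\xi_n=\sum_{j\ge0}c_j\psi(W_{n-j})$, where $\psi(W_0)$ is centered with finite variance, $\delta(n)^2=O(\sum_{j\ge n}c_j^2)$. So $c_j=O(j^{-3/2})$ suffices for the excess to converge with every slowly changing sequence. □

**Example 4** (Staggered entry). In the model of [6], $W_k=(L_k,\eta_k)$ consists of an exponential lifetime and an independent exponential interarrival time. The stationary term is a linear combination of

$$
\sum_{k\ge0}\mathbf 1\Big\{L_{n-k}>\sum_{j=0}^k\eta_{n-j}\Big\}\qquad\text{and}\qquad\sum_{k\ge0}\Big(L_{n-k}-\sum_{j=0}^k\eta_{n-j}\Big)^+ .
$$

The $k$th summands depend on $W_{n-k},\ldots,W_n$, and their means decrease geometrically. Hence $\delta(n)$ is geometrically bounded. By Theorem 3(iii), the limit law of the excess holds for this stationary term with any non-arithmetic walk of finite positive mean and any slowly changing sequence. □

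## 5. Appendix

*Proof of Lemma 1.* Three classical facts about a non-arithmetic walk with finite positive mean are used; see [3, Chapters XI and XII]. Its renewal measure is uniformly bounded on intervals of unit length. The renewal measure of $(b,b+x]$ tends to $x/\mu$ as $b\to\infty$. The excess $S_{\sigma_b}-b$ is tight as $b\to\infty$.

First let $\zeta_n\equiv0$. Let $0\le\psi\le1$ be a function of $W_{-k+1},\ldots,W_k$, and let $0\le f\le1$ be continuous with compact support. Put $D_k=\min_{-k\le j\le-1}(-S_j)$. If $\sigma_b=n>k$, then $0<S_n-b\le D_k\circ\theta^n$. So

$$
E\big[\psi\circ\theta^{\sigma_b}f(S_{\sigma_b}-b)\big]\le P[\sigma_b\le k]+\sum_{n>k}E\big[\psi\circ\theta^n\,f(S_n-b)\,\mathbf 1\{0<S_n-b\le D_k\circ\theta^n\}\big].
$$

The block $W_{n-k+1},\ldots,W_{n+k}$ is independent of $S_{n-k}$. Condition on its value, sum over $n$, and use the Renewal Theorem and bounded convergence. The sum tends to $\mu^{-1}E[\psi\int_0^{D_k^+}f(r)\,dr]$. Letting $k\to\infty$ with $\psi$ fixed,

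$$
\limsup_{b\to\infty}E\big[\psi\circ\theta^{\sigma_b}f(S_{\sigma_b}-b)\big]\le\int\psi f\,d\Pi .
$$

By tightness, this extends to all continuous $f$ with values in $[0,1]$. Apply it to the two terms of $1-\psi f=(1-\psi)+\psi(1-f)$. Since $\Pi$ is a probability measure, this gives the matching lower limit, and the lemma follows when $\zeta_n\equiv0$.

The limiting excess has a density bounded by $1/\mu$. Therefore

$$
\limsup_{b\to\infty}P[\sigma_{b-\epsilon}\ne\sigma_{b+\epsilon}]\le2\epsilon/\mu. \tag{25}
$$

In general, fix $\eta$ and $\epsilon$, and put

$$
b=a-Z^o_{m_a},\qquad\sigma'_x=\inf\{n>m_a:S_n-S_{m_a}>x\}.
$$

Then $b\to\infty$ in probability, and $b$ is independent of the $W_i$ with $i>m_a$. With probability tending to one, $\Psi\circ\theta^{\sigma'_b}$ involves only those coordinates. By the first part, $(\Psi\circ\theta^{\sigma_b'},S_{\sigma_b'}-S_{m_a}-b)$ has the required limit.

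If $O_a\le\epsilon$ and $\tau_a\in J_a$, then $\sigma'_{b-\epsilon}\le\tau_a\le\sigma'_{b+\epsilon}$. When the outer two times agree, $\tau_a=\sigma_b'$ and the two excesses differ by at most $\epsilon$. By (7) and (25), the lemma follows on letting $a\to\infty$, then $\eta\downarrow0$, and then $\epsilon\downarrow0$. □
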